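# A SHORT PROOF OF THE CHUDAK–SHMOYS THEOREM FOR THE METRIC UNCAPACITATED FACILITY LOCATION PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chudak & Shmoys proved that an optimal solution to the standard linear programming relaxation of the metric uncapacitated facility location problem can be converted, deterministically and in polynomial time, into an integer solution at most $1+2/e\approx1.736$ times as expensive. We give a short, self-contained proof with the smaller factor $5/3$, valid for every feasible fractional solution.

The algorithm is the greedy procedure of Jain, Mahdian & Saberi, run with scaled fixed costs on the support of the fractional solution. Our contribution is the analysis. By treating each facility as if it were a client, we find a single moment at which the offers made to it yield the required inequality. The proof needs no clustering, randomization, factor-revealing linear program or augmentation phase.

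**Key words.** Facility location, approximation algorithms, greedy algorithms

**AMS subject classifications.** 68W25, 90B80, 90C27

## 1. Introduction.

An instance of the *uncapacitated facility location problem* consists of a finite set $\mathcal F$ of facility locations and a finite set $\mathcal D$ of clients, both nonempty. Opening a facility at $i\in\mathcal F$ costs $f_i\ge0$. Client $j\in\mathcal D$ has a demand $d_j>0$, and serving it from $i$ costs $d_jc_{ij}$. (Clients with zero demand can be set aside and assigned arbitrarily at the end.) We must open some facilities and assign every client to one of them, at minimum total cost. Throughout, the data are rational and the instance is *metric*: $c$ is defined on all pairs of points of $\mathcal N=\mathcal F\cup\mathcal D$, is nonnegative and symmetric, and obeys the triangle inequality.

Shmoys, Tardos & Aardal [STA97] obtained the first constant guarantee, by rounding the following relaxation of Balinski [Bal65]:

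$$\text{Minimize}\quad\sum_{i\in\mathcal F}f_iy_i+\sum_{j\in\mathcal D}\sum_{i\in\mathcal F}d_jc_{ij}x_{ij}$$

$$(\mathsf P)\qquad\text{subject to}\qquad\sum_{i\in\mathcal F}x_{ij}=1\qquad(j\in\mathcal D),\tag{1.1}$$

$$0\le x_{ij}\le y_i\qquad(i\in\mathcal F,\ j\in\mathcal D).\tag{1.2}$$

Let $\mathsf{LP}^*$ be its optimal value. For a feasible solution $(\overline x,\overline y)$, write $\overline F=\sum_if_i\overline y_i$ and $\overline C=\sum_{i,j}d_jc_{ij}\overline x_{ij}$. The main theorem of Chudak & Shmoys [CS03, Theorem 1.1] gives a deterministic polynomial-time algorithm that turns an optimal solution to $\mathsf P$ into an integer solution of cost at most $(1+2/e)\mathsf{LP}^*$.

Three lines of work reach this guarantee or a better one. The first is clustered rounding. The proof in [CS03] splits facilities, forms clusters from an optimal dual solution, opens facilities at random, bounds a conditional expected distance, and then derandomizes. Sviridenko [Svi02] simplified the main probabilistic lemma and improved the constant. Byrka, Ghodsi & Srinivasan [BGS10] gave an analysis that avoids the dual, but retains the splitting, the clusters and the conditional distance bounds.

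The second line begins with the greedy algorithm of Jain, Mahdian & Saberi [JMS02, JMM+03], whose guarantee of 1.61 is proved by bounding a family of factor-revealing linear programs. Mahdian, Ye & Zhang [MYZ02] reached 1.52 by scaling the fixed costs and appending the greedy augmentation phase of [GK99, CG99]. Byrka & Aardal [BA10] and Li [Li13] combined the first two lines to obtain 1.5 and 1.488.

The third line is the iterative rounding of Byrka et al. [BGH+26]. Building on an analysis by OpenAI [Ope26], Hajiaghayi, Mahdian & Mirrokni [HMM26] recently attained the threshold $1.463\ldots$ of Guha & Khuller [GK99], deterministically and relative to $\mathsf{LP}^*$. Their proof rests on a delicate comparison inequality, again followed by augmentation.

Our aim is a short proof, and our constant is weaker than these later ones. The shortest earlier route that we know belongs to the second line and has two steps.

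1. Show that the greedy solution costs at most $\overline F+2\overline C$ [JMM+03]; see also [WS11, Section 9.4]. For this, one fixes a facility and a set of clients, and sorts the clients by connection time. At each of these times one derives an inequality by comparing the current client with all earlier ones. The inequalities are then summed.
2. Scale the fixed costs, run greedy augmentation, and bound the cost accumulated over its iterations (see [HMM26, Theorem 2.1]).

We shorten both steps. The main idea is that connection time makes sense for every point of $\mathcal N$, including a facility. If we examine a facility at *its own* connection time, the inequality of the first step follows term by term, and clients are never sorted or compared with one another (Lemma 3.3). If we examine it once more after the algorithm has stopped, we get an inequality that makes augmentation unnecessary. The result is as follows.

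**THEOREM 1.1.** *There is a deterministic polynomial-time algorithm that, given a metric instance and a feasible solution $(\overline x,\overline y)$ to $\mathsf P$, returns a feasible integer solution that opens only locations with $\overline y_i>0$ and costs at most $\frac53\overline F+\frac85\overline C$. In particular, if $(\overline x,\overline y)$ is optimal, the cost is at most $\frac53\mathsf{LP}^*\le(1+2/e)\mathsf{LP}^*$.*

Most of the ingredients are borrowed, although all are proved below. The algorithm is that of [JMS02], scaled as in the first phase of [MYZ02]. Lemma 3.2 and the bound (3.3) are due to [JMS02, JMM+03]. Inequality (3.4) is the standard service cost bound from local search [KPR00, CG99]. Balancing two such bounds by scaling is a technique of Charikar & Guha [CG99], and we claim no priority for the resulting constant. What we have not seen elsewhere is Lemma 3.3 and the proof that it provides.

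## 2. A Greedy Algorithm.

In this section we describe the algorithm and record the two properties of it that we need. Fix a rational $\lambda\ge1$. Write $a^+=\max\{a,0\}$ and $c(j,S)=\min_{k\in S}c_{kj}$, with $c(j,\varnothing)=\infty$.

Think of $t\ge0$ as time, and suppose that at time $t$ each client's distance to the set $S$ of open facilities is capped at $t$. The algorithm opens a facility $i$ as soon as this would lower the capped service cost $\sum_jd_j\min\{t,c(j,S)\}$ by $\lambda f_i$.

**DEFINITION 2.1.** *The* offer *to $i\in\mathcal F$ is the decrease in capped service cost caused by adding $i$ to $S$, namely*

$$B_i(t,S)=\sum_{j\in\mathcal D}d_j\bigl(\min\{t,c(j,S)\}-c_{ij}\bigr)^+ .$$

*The* threshold *$r_i(S)$ is the least $t\ge0$ with $B_i(t,S)\ge\lambda f_i$, or $\infty$ if there is no such $t$.*

For $S=\varnothing$, the thresholds are the radii of Mettu & Plaxton [MP00]. They are finite, so the algorithm of Table 2.1 opens at least one facility.

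| | |
|---|---|
| 1. | $S\leftarrow\varnothing$ |
| 2. | while some $i\notin S$ has $r_i(S)<\infty$ |
| 3. | $\qquad$ choose $k\notin S$ with smallest $r_k(S)$ |
| 4. | $\qquad t_k\leftarrow r_k(S),\quad S\leftarrow S\cup\{k\}$ |
| 5. | open $S$, and assign each client to a nearest facility in $S$ |

TABLE 2.1. *The algorithm of Jain, Mahdian & Saberi, with fixed costs scaled by $\lambda$.*

There are at most $|\mathcal F|$ iterations. The function $B_i(\cdot,S)$ is piecewise linear, with breakpoints among the numbers $c_{ij}$ and $c(j,S)$. Hence $r_i(S)$ is found by scanning the breakpoints and solving one linear equation, whose coefficients come directly from $\lambda$ and the input. The running time is therefore polynomial.

Let $O$ be the final set $S$, and let $O_t=\{k\in O:t_k<t\}$ consist of the facilities opened strictly before time $t$.

**FACT 1.** (a) *When $k$ is added to $S$, we have $B_k(t_k,S)=\lambda f_k$.*
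(b) *For every $i\in\mathcal F$ and $t\ge0$, we have $B_i(t,O_t)\le\lambda f_i$.*

*Proof.* The function $B_i(\cdot,S)$ is continuous, nondecreasing and zero at $0$. Thus $B_i(t,S)\le\lambda f_i$ for $t\le r_i(S)$, with equality at $t=r_i(S)$ when this is finite. This gives (a).

Enlarging $S$ can only lower offers and raise thresholds, so facilities are chosen in nondecreasing order of $t_k$. Hence $S=O_t$ at some stage, and at that stage either the loop ends or the next opening time is at least $t$. So $r_i(O_t)\ge t$ for all $i\notin O_t$, which gives (b) for these $i$. For $i\in O_t$ the offer is zero. ◻

## 3. The Performance Guarantee.

Let $F=\sum_{k\in O}f_k$ and $C=\sum_jd_jc(j,O)$ be the facility and service costs of the output. To bound them, imagine a ball of radius $t$ growing around each point, and record when it first meets an open facility.

**DEFINITION 3.1.** *The* connection time *of $p\in\mathcal N$, whether $p$ is a client or a facility, is*

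$$\alpha_p=\min_{k\in O}\max\{t_k,c_{kp}\}.$$

The connection times of the clients pay exactly for the scaled solution.

**LEMMA 3.2.** $\lambda F+C=\sum_{j\in\mathcal D}d_j\alpha_j$.

*Proof.* Let

$$\Phi(t)=\lambda\sum_{k\in O_t}f_k+\sum_{j\in\mathcal D}d_j\min\{t,c(j,O_t)\}.$$

Then $\Phi(0)=0$, and $\Phi(t)=\lambda F+C$ for large $t$. By Fact 1(a), each opening raises the first term exactly as much as it lowers the second, so $\Phi$ is continuous. By definition, $c(j,O_t)<t$ if and only if $\alpha_j<t$. So between opening times, the term of client $j$ grows at rate $d_j$ when $t<\alpha_j$ and is constant when $t>\alpha_j$. The total growth of $\Phi$ is therefore $\sum_jd_j\alpha_j$. ◻

The connection time of a facility tells us when to look at its offer. The next lemma, proved at the end of the section, is our only use of the triangle inequality.

**LEMMA 3.3.** *Let $i\in\mathcal F$ and $t=\alpha_i$. Then every client $j$ satisfies*

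$$\min\{t,c(j,O_t)\}\ge\alpha_j-c_{ij}.$$

Apply Fact 1(b) to each $i\in\mathcal F$ twice: at $t=\alpha_i$, using Lemma 3.3, and at a time $t$ larger than all opening times and distances. We obtain

$$\sum_{j\in\mathcal D}d_j(\alpha_j-2c_{ij})^+\le\lambda f_i,\tag{3.1}$$

$$\sum_{j\in\mathcal D}d_j\bigl(c(j,O)-c_{ij}\bigr)^+\le\lambda f_i.\tag{3.2}$$

Now let $(\overline x,\overline y)$ be feasible for $\mathsf P$. Multiply (3.1) and (3.2) by $\overline y_i$ and sum over $i$, noting that $\overline x_{ij}a\le\overline y_ia^+$ for every real $a$, by (1.2). With (1.1) and Lemma 3.2, this yields

$$\lambda F+C-2\overline C=\sum_{i,j}d_j\overline x_{ij}(\alpha_j-2c_{ij})\le\lambda\overline F,\tag{3.3}$$

$$C-\overline C=\sum_{i,j}d_j\overline x_{ij}\bigl(c(j,O)-c_{ij}\bigr)\le\lambda\overline F.\tag{3.4}$$

Adding $\lambda-1$ times (3.4) to (3.3) gives $\lambda(F+C)-(\lambda+1)\overline C\le\lambda^2\overline F$. Dividing by $\lambda$, we arrive at the following bound.

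**THEOREM 3.4.** *For every metric instance, every $\lambda\ge1$ and every feasible solution $(\overline x,\overline y)$ to $\mathsf P$, the algorithm of Table 2.1 returns a solution with*

$$F+C\le\lambda\overline F+\Bigl(1+\frac1\lambda\Bigr)\overline C .$$

*Proof of Theorem 1.1.* Delete the locations with $\overline y_i=0$. By (1.2), what remains of $(\overline x,\overline y)$ is feasible for the smaller instance and has the same costs. Run the algorithm on that instance with $\lambda=5/3$, and apply Theorem 3.4. Finally, $8/5<5/3<1+2/e$, since $e<3$. ◻

*Proof of Lemma 3.3.* Since $c_{kj}\le c_{ki}+c_{ij}$ for every $k\in O$, Definition 3.1 gives

$$\alpha_j\le\alpha_i+c_{ij}=t+c_{ij}.$$

Next take any $k\in O_t$. Then $t_k<\alpha_i\le\max\{t_k,c_{ki}\}$, which forces $t_k<c_{ki}\le c_{kj}+c_{ij}$. Hence

$$\alpha_j\le\max\{t_k,c_{kj}\}\le c_{kj}+c_{ij}.$$

Thus $\alpha_j-c_{ij}$ is at most $t$, and at most $c_{kj}$ for every $k\in O_t$. ◻

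## 4. Extensions.

The proof of Theorem 1.1 is complete. We add three remarks.

First, the algorithm can be made to preserve the ones of $\overline y$ as well as its zeros. Let $I=\{i:\overline y_i\ge1\}$, and treat the fixed costs in $I$ as zero during the run. These locations then have threshold zero, so all of them are opened. By Theorem 3.4, the true cost of the output is at most

$$\sum_{i\in I}f_i+\lambda\sum_{i\notin I}f_i\overline y_i+\Bigl(1+\frac1\lambda\Bigr)\overline C\le\lambda\overline F+\Bigl(1+\frac1\lambda\Bigr)\overline C.$$

So each $\overline y_i\in[0,1]$ is rounded to its floor or its ceiling, with the same guarantee.

Second, the fractional solution serves only to specify which locations may be opened. Run on all of $\mathcal F$, the algorithm achieves $\frac53\mathsf{LP}^*$ without solving $\mathsf P$. The randomized algorithm of [CS03] has further properties, such as opening each location with probability equal to its fractional value. These are not part of the main theorem of that paper, and we do not reprove them.

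Third, the value $5/3$ was chosen for convenience. The two coefficients in Theorem 3.4 agree when $\lambda$ is the golden ratio $\varphi=(1+\sqrt5)/2\approx1.618$. Rational values of $\lambda$ near $\varphi$ therefore give a guarantee of $\varphi+\epsilon$ for any fixed $\epsilon>0$. For example, $\lambda=13/8$ gives $1.625$.
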